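# Rigidity of Stable Duality for Coercive Set-Valued Optimization and Applications to Trust Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coercive cone-constrained set-valued optimization problems in finite dimensions are considered, with data that have a closed epigraph and are locally bounded below. It is proved that strong duality under the Slater condition persists for all affine perturbations of the data, combined with small convex quadratic perturbations of the objective, if and only if the problem is convex or consists of one quadratic objective and one quadratic constraint. The same classification holds for cone-convexlikeness, and no smoothness is assumed. A local form, in which only the objective is perturbed, is then obtained for $C^2$ programs with a compact feasible set and exactly two solutions, both nondegenerate boundary points. It implies that ellipsoids are the only strictly convex $C^2$ trust regions on which a nonconvex $C^2$ model with no affine minorant keeps strong duality under all linear and small quadratic perturbations.

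## 1. Introduction

Much of the duality theory of vector and set-valued optimization asks how far convexity can be weakened. Fan [1] introduced convexlike functions, for which separation is carried out in the image space. Li et al. [2] studied higher-order Mond-Weir duality for set-valued problems under cone-convexity. Wang and Li [3] defined a higher-order epiderivative through the cone hull of the epigraph, with the aim of replacing cone-convexity by cone-convexlikeness in Mond-Weir and Wolfe duality.

The best known nonconvex problems with strong duality are quadratic. The theorem of Dines [4] and the S-lemma of Yakubovich cover one quadratic objective and one quadratic constraint; see [5, 6]. Beck and Eldar [7] treated two constraints in complex variables. Beck [8] and Wang and Kılınç-Karzan [9, 10] treated more constraints under structural conditions, and further sufficient conditions appear in [11, 12]. For general data, Flores-Bazán and Mastroeni [13] and Ruiz Galán [14] characterized the existence of multipliers by generalized convexity of image sets. Cifuentes et al. [15] gave conditions under which a semidefinite relaxation remains exact near a given instance.

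These results do not identify the data for which duality is stable. Convex problems and one-constraint quadratic problems both keep strong duality when affine terms are added to the data and a convex quadratic term is added to the objective. It is natural to ask whether any other problem does.

Motivated by [3], we answer this question for coercive problems in finite dimensions. Theorem 4.1 shows that there is no other such problem, even if only arbitrarily small quadratic terms are admitted. The theorem concerns one problem at a time. It allows arbitrary solid pointed ordering cones, set-valued data and a nonconvex domain, and its only regularity assumptions are closedness and local boundedness below. For $C^2$ programs, we then show that rigidity occurs in an arbitrarily small neighbourhood of one instance with two nondegenerate solutions, with the constraints left unperturbed (Theorem 5.2). This leads to a characterization of ellipsoids among strictly convex trust regions (Theorem 5.3).

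Several earlier ideas are used. One direction of Theorem 3.3 is an extreme point argument of the kind introduced by Dubins [16]. The other uses a theorem of Asplund [17] and is close to the work of Barov et al. [18] on sets with convex projections. The identity in Lemma 5.1 expresses exactness of the trapezoidal rule. For the defining function of a convex hypersurface, it is the Joachimsthal identity, which Arnold and Tabachnikov [19] showed to characterize quadrics.

Section 2 fixes notation and relates strong duality to the higher-order duals of [3]. Section 3 characterizes stability under affine perturbations. Section 4 proves the classification, and Section 5 treats the local problem and trust regions.

## 2. Preliminaries and Notations

Let $X=\mathbb R^n$, $n\ge1$. Let $Y$ and $Z$ be nonzero finite-dimensional spaces ordered by pointed closed convex cones $C$ and $D$ with nonempty interiors. Put
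$$W=Y\times Z,\qquad K=C\times D,\qquad p=\dim W-1 .$$
For a scalar objective and inequality constraints, $p$ is the number of constraints. Fix $e\in\operatorname{int}C$ and put $\hat e=(e,0)$. Elements of the dual cone $K^*$ are written $\lambda=(\phi,\psi)$. A *quadratic polynomial* has degree at most two. The norm of a quadratic form $P$ is $\max_{\|u\|=1}|P(u)|$.

Let $E\subset X$ have affine hull $X$, which is no restriction when $E$ has more than one point. Let $F:E\to2^Y$ and $G:E\to2^Z$ have nonempty values. We identify them with their profile maps, so that $F=F+C$ and $G=G+D$. Write
$$S_x=F(x)\times G(x),\qquad S=\{(x,w)\mid x\in E,\ w\in S_x\},\qquad T=\operatorname{cl}\operatorname{conv}S .$$
The following assumption is always in force.

**(A)** The set $S$ is closed, and for each bounded $E'\subset E$ there is $w\in W$ with $S_x\subset w+K$ for all $x\in E'$.

It holds, for example, for scalar programs with lower semicontinuous data on a closed set. Consider the problem
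$$(SP)\qquad \min F(x)\quad\text{s.t.}\quad G(x)\cap(-D)\ne\emptyset,\quad x\in E .$$
A pair $(x,y)$ is feasible if $x$ satisfies the constraints and $y\in F(x)$. A feasible pair $(x_0,y_0)$ is *weakly minimal* if no feasible pair $(x,y)$ has $y\in y_0-\operatorname{int}C$.

For $\lambda\in K^*$, the Lagrangian is
$$h_\lambda(x)=\inf\{\lambda(w)\mid w\in S_x\},$$
with $h_\lambda=+\infty$ outside $E$. It is finite on $E$, and $h_{\lambda+\mu}\ge h_\lambda+h_\mu$. If $\lambda\in\operatorname{int}K^*$, then the sets $\{(x,w)\in S\mid \|x\|\le r,\ \lambda(w)\le r\}$ are compact. In that case the infimum is attained and $h_\lambda$ is lower semicontinuous. A function is called *coercive* if it majorizes $\varepsilon\|x\|-c$ for some $\varepsilon>0$ and $c\in\mathbb R$.

*Definition 2.1.* The problem $(SP)$

(i) is *coercive* if $h_\mu$ is coercive for some $\mu\in K^*\setminus\{0\}$;

(ii) satisfies the *Slater condition* if $G(x')\cap(-\operatorname{int}D)\neq\emptyset$ for some $x'\in E$;

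(iii) is *convexlike* if $\bigcup_{x\in E}S_x$ is convex;

(iv) has *strong duality* if every weakly minimal pair $(x_0,y_0)$ has a multiplier, that is,
$$\lambda=(\phi,\psi)\in K^*\quad\text{with}\quad\phi\ne0\quad\text{and}\quad h_\lambda\ge\phi(y_0)\ \text{ on }X. \tag{2.1}$$

For a scalar objective, coercivity and the Slater condition give primal and dual attainment. Then (iv) says exactly that the Lagrangian duality gap is zero.

For a quadratic form $P$ and an affine map $\omega=(\alpha,\beta):X\to W$, let $(SP)_{P,\omega}$ be the problem with data
$$F(x)+P(x)e-\alpha(x),\qquad G(x)-\beta(x).$$
These data again satisfy (A).

*Definition 2.2.* The problem $(SP)$ is *affinely stable* if $(SP)_{0,\omega}$ has strong duality whenever it is coercive and satisfies the Slater condition. It is *quadratically stable* if there is $\delta>0$ such that $(SP)_{P,0}$ is affinely stable for every positive semidefinite $P$ with $\|P\|<\delta$.

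We recall the duals of [3]. Let $(x_0,y_0)$ be feasible, let $z_0\in G(x_0)\cap(-D)$, and let $d_1,\dots,d_{m-1}\in\{0\}\times K$. Put
$$\mathcal T=\liminf_{t\to0^+}\frac{\operatorname{cone}(S-(x_0,y_0,z_0))-td_1-\cdots-t^{m-1}d_{m-1}}{t^m}.$$
The $m$th-order weakly generalized adjacent epiderivative sends $x$ to the set of weakly minimal points of the section $\mathcal T_x$. *Weak domination* means that each point of $\mathcal T_x$ is such a point plus an element of $\operatorname{int}K\cup\{0\}$. The Mond-Weir constraints require that $\lambda\in K^*$, $\phi\ne0$, $\psi(z_0)\ge0$, and that $\lambda\ge0$ on all values of the epiderivative.

**Proposition 2.3.** *Fix $m\geq1$ and a feasible pair $(x_0,y_0)$. Then $\lambda$ satisfies (2.1) if and only if, for some $z_0$ and $d_i$ as above, all sections of $\mathcal T$ have weak domination and the Mond-Weir constraints hold. In that case the Wolfe objective $\phi(y_0)+\psi(z_0)$ equals $\phi(y_0)$.*

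*Proof.* As in [3, Proposition 3.12], invariance of $S$ under addition of $\{0\}\times K$ gives $S-(x_0,y_0,z_0)\subset\mathcal T$. So weak domination and the constraints give $h_\lambda\ge\phi(y_0)+\psi(z_0)\ge\phi(y_0)$.

Conversely, (2.1) forces $\psi(z_0)=0$. Take all $d_i=0$. Then $\lambda\geq0$ on each closed set $\mathcal T_x$. A ray from a point of $\mathcal T_x$ in a direction of $-\operatorname{int}K$ therefore has a last point in $\mathcal T_x$. Since $\mathcal T_x+K=\mathcal T_x$, that point is weakly minimal. □

Thus our results apply to these duals at every order.

*Remark 2.4.* The proof of [3, Proposition 3.14] passes from convexlikeness to convexity of the epigraph, which is not valid in general. The map $F(x)=[-|x|,\infty)$ on $\mathbb R$ is convexlike. Its second-order epiderivative at $(0,0)$ in the direction $(1,-1)$ is $x\mapsto\{-x\}$, so the inclusion asserted there fails at $x=-1$. Theorem 4.1 shows that for coercive problems the passage becomes valid when convexlikeness is stable, with exactly one exceptional family.

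**Lemma 2.5.** *Let $M$ be a closed convex set in a finite-dimensional space.*

(i) *If $N$ is an affine subspace of codimension $r$, then a point in a face of $M\cap N$ of dimension at most $j$ lies in a face of $M$ of dimension at most $j+r$.*

(ii) *If $M$ has interior and $j<\dim M$, then a point in a face of dimension at most $j$ is a limit of points in exposed faces of dimension at most $j$.*

(iii) *If $M$ contains no line, then it is the convex hull of its extreme points and extreme rays.*

*Proof.* For (i), intersect $N$ with the face of $M$ that has the point in its relative interior, and count dimensions. For compact $M$, (ii) is Asplund's theorem [17]. In general, intersect $M$ with a closed ball centred at the point. A hyperplane supporting this intersection at a point of the open ball also supports $M$, and cuts faces of equal dimension from the two sets. Part (iii) is [20, Theorem 18.5]. □

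The *lineality space* of a convex function $h$ consists of the vectors $u$ for which there is $c$ with $h(x+tu)=h(x)+tc$ for all $x$ and $t$.

**Lemma 2.6.** *Let $h:X\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous.*

(i) *If $h(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and $\operatorname{argmin}(h-\xi)$ is convex for every linear $\xi$, then $h$ is convex.*

(ii) *If $h$ is convex with lineality space $U$, then it has an affine minorant $\xi$ such that $\{h=\xi\}$ is a translate of $U$.*

*Proof.* (i) Let $x$ be in the relative interior of the domain of $\operatorname{conv}h$, and let $\xi$ be a subgradient there. By [21, Corollary 3.47], $x$ is a convex combination $\sum t_ix_i$, with $t_i>0$, such that $\operatorname{conv}h(x)=\sum t_ih(x_i)$. The points $x_i$ minimize $h-\xi$, hence so does $x$. Thus $h(x)=\operatorname{conv}h(x)$. Lower semicontinuity along segments extends this equality to the whole domain.

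(ii) After subtracting a linear function, $h$ is constant along $U$. The conjugate of $h|_{U^\perp}$ is finite on an open set [20, Corollary 13.4.2], so it is differentiable at some $\xi$. Then $h-\xi$ has exactly one minimizer in $U^\perp$. □

## 3. Affinely Stable Duality

In this section, $(SP)$ is coercive and $\mu$ is as in Definition 2.1(i). The graph of $\omega$ is denoted by $\Gamma_\omega$.

**Lemma 3.1.** *If $T\cap\Gamma_\omega$ is nonempty and compact, then $(SP)_{0,\omega}$ is coercive.*

*Proof.* Let $A$ be the linear part of $\omega$. Let $\mathcal B$ be the convex cone of linear functionals bounded below on $S$, and let $\mathcal N$ be the space of functionals $(x,w)\mapsto\lambda(w-Ax)$, $\lambda\in W^*$. A vector on which all members of $\mathcal B+\mathcal N$ are nonnegative is a recession direction of $T\cap\Gamma_\omega$, so it is zero. Hence $\mathcal B+\mathcal N$ is the whole dual space.

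In particular, there is $\lambda$ such that $\lambda(w-Ax)-\mu(Ax)$ is bounded below on $S$. Necessarily $\lambda\in K^*$. Adding the inequality $\mu(w)\ge\varepsilon\|x\|-c$, we obtain $(\lambda+\mu)(w-Ax)\ge\varepsilon\|x\|-c'$ on $S$. □

**Lemma 3.2.** *Let $(SP)$ be affinely stable.*

(i) *If $(SP)_{0,\omega}$ is coercive and satisfies the Slater condition, and $\Gamma_\omega$ meets $T$, then $\Gamma_\omega$ meets $S$.*

(ii) *The vector $(0,-\hat e)$ is not a recession direction of $T$.*

*Proof.* Let $(SP)_{0,\omega}$ be coercive and satisfy the Slater condition. Put
$$\sigma=\inf\{s\mid \omega(x)+s\hat e\in S_x\text{ for some }x\in E\}<+\infty .$$
Along a minimizing sequence, coercivity bounds $x$, and then (A) bounds $s$ below. So the infimum is attained at some $x_0$, and $(x_0,\sigma e)$ is weakly minimal for $(SP)_{0,\omega}$. Its multiplier satisfies $\phi(e)>0$ and
$$\lambda(w-\omega(x))\ge\sigma\phi(e)\qquad\text{on }T. \tag{3.1}$$
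If $\Gamma_\omega$ misses $S$, then $\sigma>0$, and (3.1) shows that $\Gamma_\omega$ misses $T$. This proves (i). For (ii), apply (3.1) to a constant $\omega$ for which the Slater condition holds. □

**Theorem 3.3** (face criterion). *For a coercive problem $(SP)$, the following statements are equivalent:*

(i) *every coercive $(SP)_{0,\omega}$ is convexlike;*

(ii) *$(SP)$ is affinely stable;*

(iii) *every face of $T$ of dimension at most $p$ is contained in $S$.*

*Proof.* (i)⇒(ii). Let $(x_0,y_0)$ be weakly minimal for a coercive $(SP)_{0,\omega}$. The convex image set of this problem misses $(y_0-\operatorname{int}C)\times(-\operatorname{int}D)$. Separation gives $\lambda\in K^*\setminus\{0\}$ with $\lambda\ge\phi(y_0)$ on the image set. The Slater condition excludes $\phi=0$.

(ii)⇒(iii). We show by induction on $j=0,\dots,p$ that faces of dimension at most $j$ lie in $S$. The set $T$ has interior and $S$ is closed. By Lemma 2.5(ii), it suffices to consider a point $a=(x_0,w_0)$ of a face $\Phi=T\cap\Pi$ with $\dim\Phi\le j$, where
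$$\Pi=\{(x,w)\mid\lambda(w)=\xi(x)\}$$
is a supporting hyperplane, $\xi$ is affine, and $\lambda=(\phi,\psi)\in K^*$.

Suppose that $\phi=0$. The line $a+\mathbb R(0,\hat e)$ lies in $\Pi$. By Lemma 3.2(ii), it meets $\Phi$ in a closed half-line, so $j\geq1$. The endpoint is on the relative boundary of $\Phi$, and hence in a face of smaller dimension. By induction it lies in $S$. Therefore $a\in S$.

Suppose that $\phi\ne0$. The graphs $\Gamma_\omega$ with $a\in\Gamma_\omega\subset\Pi$ form an open set of $n$-planes through $a$ in $\Pi$. Fix $x'\in E\setminus\{x_0\}$. The condition $\beta(x')\in\operatorname{int}G(x')$ is open and implies the Slater condition. It can be met, because we may choose $\beta$ first and then solve $\phi\circ\alpha=\xi-\psi\circ\beta$ for $\alpha$.

Since $n+\dim\Phi\le n+p=\dim\Pi$, the $n$-planes through $a$ that meet $\operatorname{aff}\Phi$ only at $a$ are dense. So some $\omega$ satisfies the Slater condition and $T\cap\Gamma_\omega=\{a\}$. Lemmas 3.1 and 3.2(i) give $a\in S$.

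(iii)⇒(i). We show that $S$ and $T$ have the same image under $(x,w)\mapsto w-\omega(x)$. Adding a constant to $\omega$ preserves coercivity. So it suffices to show that $\Gamma_\omega$ meets $S$ whenever it meets $T$.

Fix $k\in\operatorname{int}K$. The coercivity inequality extends from $S$ to $T$, so the set
$$\{(x,s)\mid s\le0,\ (x,\omega(x)+sk)\in T\}$$
is nonempty and compact. Let $\sigma$ be its least value of $s$, and let $a$ be an extreme point of $T\cap\Gamma_{\omega+\sigma k}$. Then $a$ is extreme in the intersection of $T$ with $\Gamma_\omega+\mathbb R(0,k)$, which has codimension $p$. Lemma 2.5(i) gives $a\in S$. Hence $a-\sigma(0,k)\in S\cap\Gamma_\omega$. □

Let $\Lambda$ be the convex cone of those $\lambda\in K^*$ for which $h_\lambda$ has an affine minorant.

**Proposition 3.4.** *Let $(SP)$ be coercive and affinely stable.*

(i) *The cone $\Lambda$ has nonempty interior.*

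(ii) *Let $\lambda\in\operatorname{int}K^*$, and let $h_\lambda$ be convex with lineality space $U$. Then $U=\{0\}$ if $\lambda\in\operatorname{int}\Lambda$, and $\dim U\ge p$ otherwise.*

(iii) *Let $\lambda\in\operatorname{int}K^*$, let $\xi$ be affine, and let $h_\lambda-\xi$ be coercive. Then every linear functional maps $\operatorname{argmin}(h_\lambda-\xi)$ onto an interval.*

*Proof.* (i) By coercivity, the lineality space of $T$ lies in $\{0\}\times\ker\mu$, so its dimension is at most $p$. A minimal nonempty face of $T$ is a translate of this space, and it lies in $S$ by Theorem 3.3. No section $S_x$ contains a line. Hence $T$ contains no line.

Since $T$ is the intersection of the closed half-spaces containing $S$,
$$\Lambda^*=\{k\in W\mid(0,k)\text{ is a recession direction of }T\}. \tag{3.2}$$
Thus $\Lambda^*$ is pointed, and $\Lambda$ has interior.

(ii) If $\lambda\in\operatorname{int}\Lambda$, then $\lambda-t\mu\in\Lambda$ for some $t>0$. By superadditivity, $h_\lambda$ minus some affine function is coercive. So $U=\{0\}$.

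It remains to show that $\dim U\le p-1$ implies $\lambda\in\operatorname{int}\Lambda$. Choose $\xi$ as in Lemma 2.6(ii), with $\{h_\lambda=\xi\}=x_0+U$. As $h_\lambda$ is closed and convex, $\lambda(w)\ge h_\lambda(x)$ on $T$. Hence the face $\Phi=T\cap\{\lambda(w)=\xi(x)\}$ lies in $(x_0+U)\times W$. Its section $\Phi_0$ over $x_0$ is nonempty.

Apply Lemma 2.5(i) to $\Phi$ inside $(x_0+U)\times W$. The extreme points of $\Phi_0$, and the points of its extreme rays, lie in faces of $T$ of dimension at most $1+\dim U\le p$. They therefore belong to the compact set
$$\{x_0\}\times\{w\in S_{x_0}\mid\lambda(w)=\xi(x_0)\}.$$
By Lemma 2.5(iii), $\Phi_0$ is bounded. It follows from (3.2) that $\lambda$ is positive on $\Lambda^*\setminus\{0\}$. Hence $\lambda\in\operatorname{int}\Lambda$.

(iii) Let $\Xi$ be the compact set of minimizers of $\lambda(w)-\xi(x)$ on $S$. It projects onto $\Sigma=\operatorname{argmin}(h_\lambda-\xi)$. Let $\ell$ be a linear functional. Choose an affine $\omega$ with $\lambda\circ\omega=\xi$, and a vector $v\in\ker\lambda\setminus\{0\}$.

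For each $t>0$, the perturbation by $\omega-t\ell(\cdot)v$ is coercive, and hence convexlike. The subset of its image on which $\lambda$ is minimal is the convex set
$$\{w-\omega(x)+t\ell(x)v\mid(x,w)\in\Xi\}.$$
After division by $t$, these sets converge to $\ell(\Sigma)v$ in the Hausdorff metric as $t\to\infty$. So $\ell(\Sigma)$ is convex. □

## 4. Quadratically Stable Duality

In this section, we prove the classification.

**Theorem 4.1** (rigidity). *Let $(SP)$ be coercive and satisfy* (A). *The following statements are equivalent:*

(i) *$(SP)$ is quadratically stable;*

(ii) *for some $\delta>0$, every coercive $(SP)_{P,\omega}$ with $P$ positive semidefinite and $\|P\|<\delta$ is convexlike;*

(iii) *one of the following holds:*

- (a) *$E$ is convex, $F$ is $C$-convex and $G$ is $D$-convex;*
- (b) *$\dim Y=\dim Z=1$, $E=X$, $F=f+C$ and $G=g+D$, where $f$ and $g$ are quadratic polynomials.*

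*Under* (iii), *the problem $(SP)_{P,\omega}$ is convexlike for every positive semidefinite $P$ and every $\omega$, and it has strong duality whenever it satisfies the Slater condition.*

*Proof.* Statements (i) and (ii) are equivalent by Theorem 3.3.

Both families in (iii) are preserved by the perturbations, and (a) gives convexlikeness at once. For (b), convexlikeness is known [6], and the argument is short. It suffices to restrict $(f,g)$ to a line. The image is then a convex set or a parabola. From a point in the convex hull of the parabola, move in a direction of $-K$ that is not parallel to its axis. This ray meets the parabola, so the parabola plus $K$ is convex. Separation, as in Theorem 3.3, gives the final assertion.

Now assume (i). Let $\mathcal P$ be the set of positive semidefinite forms of norm less than $\delta$. For $P\in\mathcal P$, the problem $(SP)_{P,0}$ is coercive and affinely stable. Denote its cone $\Lambda$ by $\Lambda(P)$, and put
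$$\Theta=\{\lambda\in\operatorname{int}K^*\mid\lambda(\hat e)=1\}.$$
For $\lambda\in\Theta$, the Lagrangian of $(SP)_{P,0}$ is $h_\lambda+P$.

*Step 1. If $P\in\mathcal P$ and $\lambda\in\Theta\cap\Lambda(P)$, then $h_\lambda+P$ is convex.*

Take $\varepsilon>0$ with $\|P\|+2\varepsilon<\delta$. The function $h=h_\lambda+P+\varepsilon\|\cdot\|^2$ grows superlinearly. Let $\xi$ be linear, and let $L$ be a line through two points of $\Sigma=\operatorname{argmin}(h-\xi)$. Then
$$\operatorname{argmin}\big(h-\xi+\varepsilon\operatorname{dist}^2(\cdot,L)\big)=\Sigma\cap L .$$
Up to an affine function, the function being minimized is $h_\lambda+P'$ with $P'\in\mathcal P$. By Proposition 3.4(iii), $\Sigma\cap L$ is a segment. Thus $\Sigma$ is convex, and Lemma 2.6(i) shows that $h$ is convex. Letting $\varepsilon\to0$ proves the claim.

Consequently,
$$\Theta\cap\Lambda(P)=\{\lambda\in\Theta\mid h_\lambda+P\text{ is convex}\}. \tag{4.1}$$
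This set is closed in $\Theta$, since for $x\in E$ the finite concave function $\lambda\mapsto h_\lambda(x)$ is continuous on $\operatorname{int}K^*$. By Proposition 3.4(i), we can fix $\lambda_1\in\Theta\cap\operatorname{int}\Lambda(0)$. It is interior to every $\Lambda(P)$. The domain $E$ of $h_{\lambda_1}$ is convex, and so it has interior.

*Step 2. If $h_\lambda$ is convex for all $\lambda\in\Theta$, then* (a) *holds.*

For every $\lambda\in K^*$, the function $h_\lambda=\lim_{t\to0^+}h_{\lambda+t\lambda_1}$ is convex. Fix $x_0\in\operatorname{int}E$ and a positive definite $P\in\mathcal P$. Let $y$ and $z$ be boundary points of $\operatorname{cl}\operatorname{conv}F(x_0)$ and $\operatorname{cl}\operatorname{conv}G(x_0)$. Choose nonzero supporting functionals $\phi\in C^*$ and $\psi\in D^*$ at these points, and put $\lambda=(\phi,\psi)$.

Since $h_\lambda$ has a subgradient at $x_0$, there is an affine $\xi$ such that
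$$\lambda(w)\ge\xi(x)+\phi(e)P(x-x_0)$$
on the closed convex hull of the epigraph of $(SP)_{P,0}$, with equality at $(x_0,y+P(x_0)e,z)$. The face on which $\lambda(w)=\xi(x)$ therefore lies over $x_0$, and it has dimension at most $p$. Theorem 3.3 gives $y\in F(x_0)$ and $z\in G(x_0)$.

Every point of either closed convex hull is a boundary point plus an element of the ordering cone. Hence $F(x_0)$ and $G(x_0)$ are closed and convex, and
$$S_{x_0}=\{w\mid\lambda(w)\ge h_\lambda(x_0)\text{ for all }\lambda\in K^*\}.$$
These inequalities also hold on the section of $T$ over $x_0$, because each $h_\lambda$ has a subgradient there. Thus $S$ and $T$ agree over $\operatorname{int}E$. It follows that $\operatorname{int}T\subset S$. So $S=T$, which is (a).

*Step 3. If $h_{\lambda_0}$ is not convex for some $\lambda_0\in\Theta$, then $p=1$.*

Let $\mathcal O$ be the set of positive definite $P\in\mathcal P$ for which $h_{\lambda_0}+P$ is not convex. It is open and nonempty, since convexity passes to pointwise limits. Put $\lambda_s=(1-s)\lambda_0+s\lambda_1$, and define
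$$\sigma(P)=\min\{s\in[0,1]\mid h_{\lambda_s}+P\text{ is convex}\},\qquad P\in\mathcal O .$$
By (4.1), we have $0<\sigma(P)<1$. Moreover, $\lambda_s$ is on the boundary of $\Lambda(P)$ for $s=\sigma(P)$, and in its interior for $\sigma(P)<s\le1$. By Proposition 3.4(ii), $\sigma(P)$ is the only $s\in[0,1]$ for which $h_{\lambda_s}+P$ is convex with nonzero lineality space, and that space has dimension at least $p$.

Take any $P_*\in\mathcal O$ and put $s_0=\sigma(P_*)$. Let $u_0$ be a unit vector in the lineality space of $h_{\lambda_{s_0}}+P_*$. For small $\eta>0$,
$$P_0=P_*+\eta\operatorname{dist}^2(\cdot,\mathbb Ru_0)\in\mathcal O . \tag{4.2}$$
The function $h_{\lambda_{s_0}}+P_0$ is convex, and its lineality space is exactly $\mathbb Ru_0$. Hence $\sigma(P_0)=s_0$ and $p=1$.

*Step 4. In the situation of Step 3,* (b) *holds.*

We may now take $Y=Z=\mathbb R$, $C=D=\mathbb R_+$ and $e=1$. Then $F=f+C$ and $G=g+D$ for real functions $f,g$ on $E$. Also $h_{\lambda_s}=f+\psi_sg$ on $E$, where $\psi_s$ is a nonconstant affine function of $s$. Let $\mathcal V\subset\mathcal O$ be an open ball about $P_0$. The function $\sigma$ is convex on $\mathcal V$, and hence continuous.

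Put $h=h_{\lambda_{s_0}}$, which is continuous on $\operatorname{int}E$. For a nonnegative $\rho\in C_c^\infty(\operatorname{int}E)$ with integral one, define the quadratic form
$$Q_\rho(u)=\frac12\int h\,\partial_u^2\rho\,dx .$$
If $\sigma(P)\le s_0$, then $h+P$ is convex. In that case $Q_\rho+P$ is positive semidefinite, and it vanishes on the lineality space of $h+P$. We claim that, for $P\in\mathcal V$,
$$Q_\rho+P\text{ is positive definite}\iff\sigma(P)<s_0 . \tag{4.3}$$

If $\sigma(P)<s_0$, the same holds for $P-t\|\cdot\|^2$ with small $t>0$, so $Q_\rho+P$ is positive definite. Conversely, the forms $P\in\mathcal V$ for which $Q_\rho+P$ is positive definite make up a convex set. The function $\sigma$ does not take the value $s_0$ on this set, since that would give a lineality direction. The set contains $P_0+t\|\cdot\|^2$ for small $t>0$, and $\sigma\le s_0$ there. Continuity now proves (4.3).

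It follows that $\sigma(P)=s_0$ whenever $P\in\mathcal V$ and $Q_\rho+P$ is positive semidefinite and singular. Indeed, apply (4.3) to $P$ and to $P+t\|\cdot\|^2$, and let $t\to0^+$.

By (4.2), the form $R=Q_\rho+P_0$ is positive semidefinite with kernel $\mathbb Ru_0$. For a unit vector $u$ near $u_0$, choose an orthogonal map $O$ near the identity with $Ou=u_0$. Then $P=R\circ O-Q_\rho$ belongs to $\mathcal V$, and $Q_\rho+P$ is positive semidefinite with kernel $\mathbb Ru$. So $\sigma(P)=s_0$, and the nonzero lineality space of $h+P$ must be $\mathbb Ru$. Therefore
$$E+\mathbb Ru=E,\qquad Q_{\rho'}(u)=-P(u)=Q_\rho(u)$$
for every other test function $\rho'$ of the same kind.

Since $u$ ranges over an open subset of the unit sphere, we obtain $E=X$ and $Q_{\rho'}=Q_\rho$. Thus the distributional Hessian of $h$ is constant, and $f+\psi_{s_0}g$ is a quadratic polynomial.

The form $P_*\in\mathcal O$ was arbitrary, and (4.3) shows that $\sigma$ takes a second value on $\mathcal O$. Hence $f+\psi g$ is a quadratic polynomial for two distinct values of $\psi$. So $f$ and $g$ are quadratic polynomials. □

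The following examples show that the quadratic perturbations and coercivity are both needed.

*Example 4.2.* Let $n=p=1$, $f=-x^4$ and $g=x^4$. The vector $(0,-1,1)$ is a recession direction of $T$, so
$$T=\{(x,y,z)\mid y+z\ge0,\ z\ge x^4\}.$$
A point of $T\setminus S$ has $z>x^4$. It therefore lies in the interior of $T$ or in the relative interior of a two-dimensional face. By Theorem 3.3, this coercive problem is affinely stable, although it is neither convex nor quadratic.

*Example 4.3.* Let $n=p=1$ and $f=g=-x^4$. Every $(SP)_{P,\omega}$ has image $\mathbb R^2$, and so is convexlike. The problem is neither convex nor quadratic, and it is not coercive.

## 5. Local Rigidity and Trust Regions

In this section, we keep the constraints fixed and perturb the objective. Consider
$$(NP)\qquad\min f(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad i=1,\dots,p,$$
with $C^2$ data on $\mathbb R^n$ and a nonempty compact feasible set. Solutions are global minimizers. Strong duality means that, for some $\lambda\in\mathbb R^p_+$, the function $f+\sum\lambda_ig_i$ is everywhere at least the optimal value. Such a $\lambda$ is a Karush-Kuhn-Tucker (KKT) multiplier at every solution.

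A solution is *nondegenerate* if the active gradients are linearly independent, their KKT multipliers are positive, and the Hessian of the Lagrangian is positive definite on their common kernel. Two functions *agree to first order* on a set if their values and gradients coincide there.

For a $C^2$ function $h$, put
$$\Delta_h(x,y)=h(y)-h(x)-\tfrac12\big(h'(x)+h'(y)\big)(y-x).$$
This vanishes identically when $h$ is a quadratic polynomial.

**Lemma 5.1.** *Let $x_1\ne x_2$.*

(i) *Let $M_j$ be a $C^1$ hypersurface through $x_j$, not tangent there to $x_2-x_1$, for $j=1,2$. If $\Delta_h=0$ on $M_1\times M_2$, then $h$ agrees to first order with one quadratic polynomial on $M_1\cup M_2$ near $x_1$ and $x_2$.*

(ii) *If $\Delta_h=0$ near $(x_1,x_2)$, then $h$ equals one quadratic polynomial near both points.*

*Proof.* Define affine functions $\ell_x(y)=h(x)+\frac12h'(x)(y-x)$. Then $\Delta_h(x,y)=\ell_y(x)-\ell_x(y)$.

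We first make an observation. Let $\alpha$ be a nonconstant affine function with no zero on a connected hypersurface $M$. Suppose that $\ell_y$ vanishes on $\{\alpha=0\}$ for every $y\in M$. Then $\ell_y=h(y)\alpha/\alpha(y)$, and comparing gradients gives $(h/\alpha^2)'(y)=0$. Hence $h$ agrees to first order on $M$ with a constant multiple of $\alpha^2$.

(i) Let $\{\alpha_j=0\}$ be the tangent hyperplane of $M_j$ at $x_j$. Shrink the hypersurfaces so that they are connected, $\alpha_1\ne0$ on $M_2$, and $\alpha_2\ne0$ on $M_1$. Subtract from $h$ its second-order Taylor polynomial at $x_1$. For each $y\in M_2$, we then have
$$\ell_y(x)=\ell_x(y)=o(\|x-x_1\|),\qquad x\in M_1 . \tag{5.1}$$
So $\ell_y$ vanishes on $\{\alpha_1=0\}$. By the observation, $h$ agrees to first order with some $c\alpha_1^2$ on $M_2$.

Subtract $c\alpha_1^2$ as well. Now $\ell_y=0$ for $y\in M_2$. Hence each $\ell_x$ with $x\in M_1$ vanishes on $M_2$, and therefore on $\{\alpha_2=0\}$. So $h$ agrees to first order with some $c'\alpha_2^2$ on $M_1$. Since $h(x_1)=0$, we get $c'=0$.

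(ii) After subtraction of the same Taylor polynomial, (5.1) holds for all $x$ near $x_1$. Thus $\ell_y=0$ for $y$ near $x_2$, and then $\ell_x=0$ for $x$ near $x_1$. So $h$ vanishes near both points. □

**Theorem 5.2** (local rigidity). *Let $(NP)$ have exactly two solutions $x_1$ and $x_2$, both nondegenerate, with some constraint active at $x_1$. Suppose that strong duality holds for the objective $f+q$ whenever $q$ is a quadratic polynomial with sufficiently small coefficients.*

(i) *Exactly one constraint $g$ is active at $x_1$, and it is also the only one active at $x_2$. There are quadratic polynomials $\tilde f$ and $\tilde g$ that agree to first order with $f$ and $g$ on $\{g=0\}$ near both solutions. In particular, near both solutions the boundary of the feasible set lies on one quadric.*

(ii) *Suppose further that, when small affine functions are also added to the constraints, strong duality persists and the feasible sets remain in a fixed compact set. Then $f$ and $g$ equal one pair of quadratic polynomials near both solutions.*

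*Proof.* The solutions have a common multiplier $\lambda$. By nondegeneracy, both have the active set $I=\{i\mid\lambda_i>0\}$. Put $k=|I|\ge1$ and $g=(g_i)_{i\in I}$, and omit the zero components of $\lambda$.

The implicit function theorem applies to the KKT system at a nondegenerate solution [22]. So there are disjoint neighbourhoods $N_1,N_2$ of $x_1,x_2$ such that each small perturbation has exactly one KKT point in each $N_j$, with a unique multiplier. By compactness, the solutions of the perturbed problem lie in $N_1\cup N_2$, so they are among these two points. If the two points have the same objective value, then both are solutions, and strong duality makes their multipliers equal.

Take $x$ near $x_1$ and $y$ near $x_2$ with $g(x)=g(y)=0$. Take $a,b\in\mathbb R^k$ near $\lambda$. There is a small quadratic polynomial $q$ with
$$q'(x)=-(f+a\cdot g)'(x),\qquad q'(y)=-(f+b\cdot g)'(y),$$
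because both right-hand sides are small and a symmetric matrix can send $y-x$ to any prescribed vector. Then $x$ and $y$ are the two KKT points for $f+q$, with multipliers $a$ and $b$. Since $\Delta_q=0$, their objective values differ by
$$\tau_{x,y}(a,b)=\Delta_f(x,y)-\tfrac12\,a\cdot g'(x)(y-x)-\tfrac12\,b\cdot g'(y)(y-x).$$
Therefore, for all such $x,y,a,b$,
$$\tau_{x,y}(a,b)=0\ \Longrightarrow\ a=b . \tag{5.2}$$

The affine function $\tau_{x_1,x_2}$ vanishes at $(\lambda,\lambda)$. Its zero set has dimension at least $2k-1$, and by (5.2) it lies in the $k$-dimensional diagonal. Hence $k=1$, and $\tau_{x_1,x_2}$ is not constant. For $(x,y)$ near $(x_1,x_2)$, the zero set of $\tau_{x,y}$ is then a line passing near $(\lambda,\lambda)$. By (5.2), this line is the diagonal. Thus
$$\Delta_f(x,y)=0,\qquad g'(x)(y-x)=-g'(y)(y-x)\ne0 .$$
The second relation gives $\Delta_g(x,y)=0$ and the required transversality. Lemma 5.1(i) proves (i).

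For (ii), let $(x,y)$ be any pair near $(x_1,x_2)$. Choose a small affine $\beta$ such that $g+\beta$ vanishes at both points. The same argument gives $\Delta_f(x,y)=0$ and $\Delta_g(x,y)=\Delta_{g+\beta}(x,y)=0$. Apply Lemma 5.1(ii). □

**Theorem 5.3** (trust regions). *Let $f,g\in C^2(\mathbb R^n)$. Let $B=\{g\le0\}$ be compact and strictly convex with nonempty interior, and let $g'\ne0$ on $\{g=0\}$. Assume that $f$ is not convex on $B$ and has no affine minorant on $\mathbb R^n$. Suppose that, for some $\delta>0$, the problem*
$$\min\ f(x)+P(x)-\xi(x)\quad\text{s.t.}\quad g(x)\le0$$
*has strong duality for every linear $\xi$ and every quadratic form $P$ with $\|P\|<\delta$. Then $B$ is an ellipsoid, and $f$ and $g$ agree to first order with quadratic polynomials on $\partial B$.*

*Proof.* Apply Lemma 2.6(i) to the function equal to $f$ on $B$ and to $+\infty$ elsewhere. We obtain an affine $\xi_0$ such that $f-\xi_0$ has minimum zero on $B$, attained at two points $x_1\ne x_2$. Strong duality gives $\lambda\ge0$ with $f+\lambda g\ge\xi_0$. Since $f$ has no affine minorant, $\lambda>0$. Hence $x_1,x_2\in\partial B$.

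Let $L_0$ be the line through these points, put $u=x_2-x_1$, and fix $0<\eta<\delta/2$. Replace $f$ by $f+\eta\operatorname{dist}^2(\cdot,L_0)$, which does not affect the conclusion. Then $h=f+\lambda g$ satisfies
$$h-\xi_0\ge\eta\operatorname{dist}^2(\cdot,L_0). \tag{5.3}$$

Call distinct points $x,y\in\partial B$ a *contact pair* if some affine minorant $\xi$ of $h$ equals $h$ at both. The line $L$ through such a pair is transversal to $\partial B$, by strict convexity. On $B$,
$$f-\xi+\eta\operatorname{dist}^2(\cdot,L)\ge-\lambda g+\eta\operatorname{dist}^2(\cdot,L)\ge0 .$$
So the objective on the left has exactly the solutions $x$ and $y$. They are nondegenerate, since $h''$ is positive semidefinite at both and $L$ is transversal. Theorem 5.2 gives quadratic polynomials that agree to first order with $h$ and $g$ on $\partial B$ near $x$ and $y$.

This finishes the proof for $n=1$, so let $n\ge2$. Every nonempty relatively open subset of $\partial B$ affinely spans $\mathbb R^n$. Since the gradient of a quadratic polynomial is affine, the polynomials of a contact pair are determined by either of its points.

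Let $\tilde h,\tilde g$ be the polynomials of $(x_1,x_2)$, and let $H$ be the Hessian of $\tilde h$. From $h'(x_1)=h'(x_2)$ we get $Hu=0$. The function $\tilde h-\xi_0=\frac12\langle H(x-x_1),x-x_1\rangle$ is constant along $u$. Thus (5.3) on $\partial B$ near $x_1$, together with transversality, shows that $H$ is positive semidefinite with kernel $\mathbb Ru$.

Let $\Omega$ be the connected set of lines parallel to $u$ that meet $\operatorname{int}B$. Let $\Omega_0$ consist of those lines whose two points on $\partial B$ form a contact pair with polynomials $\tilde h,\tilde g$. It contains $L_0$. It is closed in $\Omega$, because a limit of such contact pairs is a contact pair, whose polynomials are again $\tilde h,\tilde g$ by uniqueness.

We show that $\Omega_0$ is open. Let $(x,y)$ be the pair on a line of $\Omega_0$, with minorant $\xi$. If $h(w)=\xi(w)$ at a third point $w\in\partial B$, then $(x,w)$ is a contact pair with the same polynomials. This gives $H(w-x)=0$, so $x,y,w$ are collinear, which is impossible. Hence $x$ and $y$ are the only minimizers of $f-\xi$ on $B$.

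Take a nearby line of $\Omega$, meeting $\partial B$ at $\bar x$ and $\bar y$. Let $\bar\xi$ be the common tangent affine function of $\tilde h$ along this line. The minimizers of $f-\bar\xi$ on $B$ are near $x$ or $y$. They lie on $\partial B$, because the gradient there is close to $-\lambda g'\ne0$. On this part of $\partial B$,
$$f-\bar\xi=\tilde h-\bar\xi\ge0,$$
with equality at $\bar x$ and $\bar y$. So both points are solutions, and their KKT multiplier is $\lambda$. Strong duality gives $h\ge\bar\xi$ on $\mathbb R^n$. Hence the nearby line belongs to $\Omega_0$.

Therefore $\Omega_0=\Omega$. The points where these lines meet $\partial B$ are dense in $\partial B$, since otherwise $u$ would be tangent on an open piece and $\partial B$ would contain a segment. So $h$ and $g$ agree to first order with $\tilde h$ and $\tilde g$ on all of $\partial B$, and $f$ does so with $\tilde h-\lambda\tilde g$.

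Finally, on any line through an interior point of $B$, the quadratic $\tilde g$ vanishes at both boundary points and has positive outward derivatives there. Hence its Hessian is positive definite, and $B=\{\tilde g\le0\}$. □

*Remark 5.4.* Theorem 5.3 applies to every nonconvex quadratic $f$, and the S-lemma gives the converse when $f$ and $g$ are both quadratic.

The quadratic perturbations cannot be omitted. Let $g$ be convex and superlinear, and put $f=-g$. Convex duality for a linear objective, with the multiplier increased by one, gives strong duality for every $f-\xi$, whatever the shape of $B$.

Agreement to first order also cannot be improved. Let $g=\|x\|^2-1$ and $f=-\|x\|^2+\chi$, where $\chi$ is any bounded nonnegative $C^2$ function vanishing on the unit sphere. For $\|P\|<1$, the problem without $\chi$ has its solutions on the sphere, and their multipliers remain valid when $\chi$ is added.
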